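# The Reflected Basis for the $s$-step Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $s$-step conjugate gradient (CG) method performs $s$ iterations per global synchronization. Its rounding error bounds, and the block sizes chosen by its adaptive variant, depend on the condition number of a basis matrix. The polynomials defining this matrix must be fixed before the inner products of the block are computed. We ask how close such a choice can come to the best choice in hindsight.

We introduce the *reflected basis*, obtained by running the most recent CG recurrences backward on polynomials. It needs no eigenvalue estimates and no extra inner products. Let $\kappa_*$ be the infimum of the condition number over all polynomial bases for $s+1$ steps from a given iterate. In exact arithmetic, whenever $\kappa_*$ is finite, the reflected basis for $s$ steps has condition number at most $3\kappa_*^2$. Given an interval containing the spectrum, a variant with a three-term recurrence satisfies the same bound up to a factor $s+2$. No rule that uses only past CG coefficients can lower the exponent 2.

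We also show that the optimum itself can be large. Consider exact CG on a one-dimensional diffusion problem of large order $n$ with a linearly varying coefficient. A bound $\Gamma\in[n^8,e^{\sqrt n}]$ on the basis condition number then forces order $(n/\log\Gamma)^{2/3}$ blocks, whatever polynomials are used. The reflected basis attains this order.

## 1. Introduction

We consider the solution of $Ax=b$, with $A\in\mathbb R^{n\times n}$ symmetric positive definite (SPD), by the CG method [11]. On a parallel machine, the inner products in each iteration force all processors to synchronize. The $s$-step method generates enough Krylov vectors for $s$ iterations, forms their Gram matrix in one reduction, and carries out those iterations on short coordinate vectors.

The block size is limited by the conditioning of the generated vectors. Carson's adaptive $s$-step CG method [3] makes this limit explicit: it accepts a block only if its basis condition number is below a threshold set by the requested accuracy. The experiments in [3] use monomials and show diminishing returns as larger blocks are permitted. Carson suggests that better polynomials might allow further gains.

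This raises a question. For each block there is a best achievable condition number, which depends on CG coefficients that have not yet been computed. *How close to it can the method come using only what it already knows?*

The answer is that the past suffices up to a squaring of the condition number, and that the squaring is unavoidable. The reason lies in the form of the basis in [3], which is generated from both the residual and the search direction. Its range contains the preceding residuals as well as the coming ones, so any well-conditioned basis must fit the recent past. We prove a converse through an exact identity, which represents every polynomial of degree at most $s$ by the coordinates of past vectors alone.

Our results concern exact arithmetic, and the main bound compares $s$ steps of the new basis with $s+1$ steps of the best one. We do not give a rounding error analysis.

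Section 2 fixes notation and section 3 reviews related work. In section 4 we derive the reflected basis, its guarantee and the matching lower bound, and we describe its use in the adaptive method. Each theorem records what the derivation before it proves. Section 5 counts synchronizations for two model problems, and section 6 concludes.

## 2. Background: $s$-step basis matrices

We index CG from zero. With $p_0=r_0=b-Ax_0$ and $x_{j+1}=x_j+\alpha_jp_j$, the recurrences are

$$r_{j+1}=r_j-\alpha_jAp_j,\qquad p_{j+1}=r_{j+1}+\beta_jp_j, \tag{2.1}$$

where $\alpha_j=\|r_j\|^2/p_j^TAp_j$ and $\beta_j=\|r_{j+1}\|^2/\|r_j\|^2$. The residuals are orthogonal, $r_j^Tp_j=\|r_j\|^2$, and

$$\operatorname{span}(r_0,\dots,r_j)=\operatorname{span}(p_0,\dots,p_j)=\mathcal K_{j+1}(A,r_0).$$

Throughout, $\|\cdot\|$ is the 2-norm and $\kappa$ is the 2-norm condition number, taken to be infinite for dependent columns. We write $\Pi_s$ for the real polynomials of degree at most $s$. The letters $c,C$ denote positive absolute constants that may change from line to line.

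### 2.1. The best polynomial basis

Suppose a block begins after $m$ iterations, and put $p=p_m$ and $r=r_m\ne0$. A *polynomial basis* $\rho$ is a sequence with $\deg\rho_j=j$. The basis matrix of [3] is

$$\mathcal Y_s(\rho)=[\rho_0(A)p,\dots,\rho_s(A)p,\ \rho_0(A)r,\dots,\rho_{s-1}(A)r].$$

The adaptive method requires $\kappa(\mathcal Y_s)\le\Gamma$. The threshold $\Gamma$ is proportional to $\varepsilon^*/(\varepsilon\|r\|)$, where $\varepsilon^*$ is the requested accuracy and $\varepsilon$ is the unit roundoff.

It is convenient to add one column and set $\mathcal Z_s(\rho)=[\mathcal Y_s(\rho),\rho_s(A)r]$. Define

$$\kappa_s^*=\inf_\rho\kappa(\mathcal Y_s(\rho)),\qquad \chi_s=\inf_\rho\kappa(\mathcal Z_s(\rho)).$$

The competing polynomials may depend on $A$ and $b$ in any way and need not satisfy a short recurrence. Deleting columns cannot increase a condition number, so

$$\kappa_s^*\le\chi_s\le\kappa_{s+1}^*. \tag{2.2}$$

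### 2.2. Past and future vectors

The recurrences (2.1) can be reversed:

$$p_{j-1}=(p_j-r_j)/\beta_{j-1},\qquad r_{j-1}=r_j+\alpha_{j-1}Ap_{j-1}. \tag{2.3}$$

Run (2.1) and (2.3) on pairs of polynomials, with multiplication by $\lambda$ in place of $A$, starting from $(1,0)$ for $p$ and $(0,1)$ for $r$. This attaches to each $r_j$ and $p_j$ a pair $(u,v)$ such that the vector equals $u(A)p+v(A)r$. By induction:

- for $r_{m+j}$ and $p_{m+j}$ with $j\ge1$, we have $\deg u\le j$ and $\deg v\le j-1$;
- for $r_{m-j}$ and $p_{m-j-1}$ with $j\ge0$, both degrees are at most $j$;
- for every residual, $v(0)=1$.

From now on we assume

$$1\le s<m,\qquad r_{m+s}\ne0. \tag{2.4}$$

For $s\ge1$ this holds whenever $\kappa_{s+1}^*<\infty$. Indeed, if $s\ge m$, the $2s+3$ columns of $\mathcal Y_{s+1}$ lie in $\mathcal K_{m+s+2}(A,r_0)$ and are dependent. If CG terminates by step $m+s$, the pair attached to the zero residual gives a dependence.

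Let $W=\{u(A)p+v(A)r:u,v\in\Pi_s\}$. This space has dimension at most $2s+2$, and it contains the $2s+2$ orthonormal vectors

$$z_{-s-1}=\frac{p_{m-s-1}}{\|p_{m-s-1}\|},\qquad z_i=\frac{r_{m+i}}{\|r_{m+i}\|}\quad(-s\le i\le s).$$

These therefore form a basis. Each $y\in W$ has unique *coordinates* $U[y],V[y]\in\Pi_s$ with $y=U[y](A)p+V[y](A)r$. We write $u_i=U[z_i]$ and $v_i=V[z_i]$. In particular, $u_0=0$ and $v_0=1/\|r\|$.

The polynomials $u_i,v_i$ with $i\le0$ are known when the block begins. They are determined by $\|r_0\|$ and the $\alpha_j,\beta_j$ with $j<m$, because $\|p_j\|^2=\|r_j\|^2+\beta_{j-1}^2\|p_{j-1}\|^2$.

## 3. Related work

### 3.1. Choice of polynomials

The $s$-step CG method of Chronopoulos and Gear [8] used monomials, whose Krylov matrices are exponentially ill-conditioned for symmetric $A$ [2]. The usual remedies are Chebyshev [12] and Newton [1] polynomials. Philippe and Reichel [15] study these bases and give conditioning bounds under spectral assumptions. Carson [4] updates their parameters between blocks from estimates of the extreme Ritz values; this is the closest algorithmic predecessor of our work. D'Ambra et al. [9] describe the Chebyshev Gram matrix through moments.

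We know of no earlier rule whose condition number is bounded, for every SPD problem, in terms of the best one for the same block. Demmel [10] treats optimal block scaling of a matrix that is already available. The difficulty here is that the choice precedes the computation of the matrix.

### 3.2. Basis conditioning and accuracy

Carson and Demmel [5, 6] show how basis conditioning enters the rounding error bounds for $s$-step CG and Lanczos. Xu, Alonso and Darve [19] and Carson and Ma [7] address the corresponding issues for GMRES. These works motivate our objective, but our proofs do not use them.

### 3.3. Orthogonal polynomials and Jacobi matrices

Section 4.1 uses the rank-two commutator behind the Christoffel–Darboux formula; see [17, §3]. Section 4.3 uses the determinant argument of Kiefer and Wolfowitz [13]. Spectral integrals of squared transfer matrices, like the quantity $\Theta$ in section 4.4, appear in the work of Last and Simon [14].

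Our main result is also related in spirit to Remling's oracle theorem [16]. There, absolutely continuous spectrum makes Jacobi coefficients asymptotically predictable from their past. Our statement is finite and has no spectral hypothesis. Finally, the lower bound (4.8) is akin to the sublinear cycle convergence of restarted methods [18].

## 4. The reflected basis

Define

$$\|w\|_\mu^2=\|w(A)p\|^2+\|w(A)r\|^2=\int w^2\,d\mu,$$

where $\mu$ is a positive measure on the spectrum of $A$.

Every inner product on $\Pi_s$ has an orthonormal basis with $\deg\rho_j=j$. Choosing $\rho$ therefore amounts to choosing a Euclidean norm on $\Pi_s$. After rescaling, for each $\chi>\chi_s$ there is such a norm $|\cdot|$ with

$$|u|^2+|v|^2\le\|u(A)p+v(A)r\|^2\le\chi^2(|u|^2+|v|^2)\qquad(u,v\in\Pi_s). \tag{4.1}$$

It follows that

$$\|w\|_\mu^2\le2\chi^2|w|^2,\qquad \|u_i\|_\mu^2+\|v_i\|_\mu^2\le2\chi^2. \tag{4.2}$$

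Our aim is to approximate the unknown norm $|\cdot|$ from past data.

### 4.1. Representing polynomials by past iterations

Let $P$ be the orthogonal projector onto $\operatorname{span}(r_0,\dots,r_m)$. We have $(I-P)Ar_j=0$ for $j<m$. Since $p-r$ is a combination of those $r_j$,

$$(I-P)Ar=(I-P)Ap=-r_{m+1}/\alpha_m=Ap-r/\alpha_m.$$

Hence $(I-P)AP=(Ap-r/\alpha_m)r^T/\|r\|^2$. Subtracting the transpose gives

$$AP-PA=\frac{Apr^T-rp^TA}{\|r\|^2}.$$

Let $0\le d\le s$ and $y\in\{p,r\}$, so that $Py=y$. From $A^dP-PA^d=\sum_{i<d}A^i(AP-PA)A^{d-1-i}$ we obtain

$$PA^dy=A^dy-\frac1{\|r\|^2}\sum_{i=0}^{d-1}\Big[(r^TA^{d-1-i}y)\,A^{i+1}p-(p^TA^{d-i}y)\,A^ir\Big].$$

All degrees on the right are at most $s$, so we can read off coordinates. With $t_j=r^TA^jp/\|r\|^2$,

$$U[PA^dp]=\lambda^d-\sum_{i=0}^{d-1}t_{d-1-i}\lambda^{i+1},\qquad V[PA^dr]=\lambda^d+\sum_{i=0}^{d-1}t_{d-i}\lambda^i.$$

The sum of these expressions telescopes. Since $t_0=1$, it equals $\lambda^d+t_d$. By linearity,

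$$U[Pw(A)p]+V[Pw(A)r]=w+\frac{r^Tw(A)p}{\|r\|^2}\qquad(w\in\Pi_s).$$

On $W$ the projector acts as $\sum_{i\le0}z_iz_i^T$, which gives the following identity.

**Lemma 4.1.** *Under (2.4), every $w\in\Pi_s$ satisfies*

$$w=\sum_{i<0}\Big[\big(z_i^Tw(A)p\big)u_i+\big(z_i^Tw(A)r\big)v_i\Big]+\big(z_0^Tw(A)r-z_0^Tw(A)p\big)v_0. \tag{4.3}$$

The scalar coefficients in (4.3) may depend on future iterations, but the polynomials $u_i,v_i$ do not.

### 4.2. A bound on the condition number

By (4.3), the past polynomials span $\Pi_s$. We can therefore define a Euclidean norm by

$$|w|_\circ^2=\min\Big\{\sum_{i\le0}(f_i^2+g_i^2):\ w=\sum_{i\le0}(f_iu_i+g_iv_i)\Big\}.$$

The **reflected basis** $\rho^\circ=(\rho_0^\circ,\dots,\rho_s^\circ)$ is the polynomial basis that is orthonormal in this norm.

We compare $|\cdot|_\circ$ with the norm in (4.1). By Bessel's inequality, the squared coefficients in (4.3) sum to at most $2\|w\|_\mu^2$. Together with (4.2), this gives

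$$|w|_\circ\le\sqrt2\,\|w\|_\mu\le2\chi|w|. \tag{4.4}$$

For the other direction, a minimizing representation can be written as $w=U[\sum f_iz_i]+V[\sum g_iz_i]$. The left inequality in (4.1) then gives

$$|w|\le\|f\|+\|g\|\le\sqrt2\,|w|_\circ. \tag{4.5}$$

Substituting (4.4) and (4.5) into (4.1), we find

$$\frac{|u|_\circ^2+|v|_\circ^2}{4\chi^2}\le\|u(A)p+v(A)r\|^2\le2\chi^2\big(|u|_\circ^2+|v|_\circ^2\big).$$

Letting $\chi$ decrease to $\chi_s$ and using (2.2) proves our main result.

**Theorem 4.2.** *For exact CG under (2.4), the singular values of $\mathcal Z_s(\rho^\circ)$ lie in $[1/(2\chi_s),\sqrt2\,\chi_s]$. In particular,*

$$\kappa(\mathcal Y_s(\rho^\circ))\le2\sqrt2\,\chi_s^2\le3(\kappa_{s+1}^*)^2. \tag{4.6}$$

The constant does not depend on $s$, $m$, $n$ or $A$.

### 4.3. A three-term recurrence

The reflected basis generally requires a Hessenberg recurrence, whereas [3] uses three terms. We now obtain the shorter form. Let $\Omega$ be any compact interval containing the spectrum of $A$, and put

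$$K(\lambda)=\sum_{i\le0}\big(u_i(\lambda)^2+v_i(\lambda)^2\big)>0,\qquad \phi(\lambda)=(1,\lambda,\dots,\lambda^s)^T.$$

Among positive measures $\nu$ on $\Omega$ with $\int K\,d\nu=s+1$, choose one that maximizes the determinant of $H=\int\phi\phi^Td\nu$. A maximizer exists by compactness, and its $H$ is positive definite. Let $\rho^\nu_0,\dots,\rho^\nu_s$ be its orthonormal polynomials. They satisfy a three-term recurrence with coefficients bounded by $\max_\Omega|\lambda|$.

For $\lambda\in\Omega$, the derivative of $\log\det H$ along the segment from $\nu$ to $(s+1)\delta_\lambda/K(\lambda)$ is nonpositive at $\nu$. This says that

$$\sum_{j=0}^s\rho_j^\nu(\lambda)^2=\phi(\lambda)^TH^{-1}\phi(\lambda)\le K(\lambda).$$

Integrating against $\mu$ and using (4.2) gives $\|\mathcal Z_s(\rho^\nu)\|_F^2\le2(s+2)\chi_s^2$.

The Cauchy–Schwarz inequality gives $w(\lambda)^2\le K(\lambda)|w|_\circ^2$, so $\int w^2d\nu\le(s+1)|w|_\circ^2$. By Theorem 4.2, the smallest singular value of $\mathcal Z_s(\rho^\nu)$ is therefore at least $1/(2\chi_s\sqrt{s+1})$.

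**Theorem 4.3.** *Under (2.4), the three-term basis $\rho^\nu$, determined by past CG coefficients and any compact interval containing the spectrum, satisfies*

$$\kappa(\mathcal Y_s(\rho^\nu))\le3(s+2)(\kappa_{s+1}^*)^2.$$

The bound holds however loose the interval is.

### 4.4. The size of the optimum

Put $\Theta=\sum_{i=-s-1}^s(\|u_i\|_\mu^2+\|v_i\|_\mu^2)$. For $y=u(A)p+v(A)r\in W$, the triangle inequality and expansion in the $z_i$ give

$$\tfrac12\|y\|^2\le\|u\|_\mu^2+\|v\|_\mu^2\le\Theta\|y\|^2.$$

Thus the polynomials orthonormal for $\mu$ give $\kappa(\mathcal Z_s)^2\le2\Theta$. Combining this with (4.2) yields

$$\frac{\Theta}{4(s+1)}\le\chi_s^2\le2\Theta. \tag{4.7}$$

There is also a lower bound in terms of the convergence history. Write $r_{m+s}=u(A)p+v(A)r$, where $\deg v\le s-1$ and $v(0)=1$, and let $e=x-x_{m-s+1}$. Orthogonality of the residuals gives

$$e^Tr=\|x-x_m\|_A^2,\qquad e^TA^jr=(A^{j-1}r_{m-s+1})^Tr=0\quad(1\le j<s).$$

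Hence $\|v(A)r\|\ge\|x-x_m\|_A^2/\|e\|$.

In any basis, $v(A)r$ is obtained from $r_{m+s}$ by setting some coefficients to zero. Therefore $\|v(A)r\|\le\kappa(\mathcal Y_s)\|r_{m+s}\|$, and we obtain the following.

**Theorem 4.4.** *Under (2.4), the optimum satisfies (4.7) and*

$$\kappa_s^*\ge\frac{\|x-x_m\|_A^2}{\|x-x_{m-s+1}\|\,\|r_{m+s}\|}\ge\frac1{\sqrt{\kappa(A)}}\cdot\frac{\|x-x_m\|_A^2}{\|x-x_{m-s+1}\|_A\|x-x_{m+s}\|_A}. \tag{4.8}$$

The last fraction is the error reduction within the block divided by the reduction over the preceding $s-1$ iterations. A sufficiently strong acceleration of CG thus makes every polynomial basis ill-conditioned.

### 4.5. The exponent cannot be lowered

We construct two problems with the same past and different futures. Let $s\ge2$, $m=s+2$ and $n=m+s+2$, and index the unit vectors by $0,\dots,n-1$. Set

$$A_0=\operatorname{tridiag}(-1,3,-1),\qquad A_1=A_0+\tfrac12\sum_{j>m}e_je_j^T.$$

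Their spectra lie in $[1,5]$ and $[1,11/2]$, respectively.

Take $r_0$ to be a positive multiple of $e_0$. Then $r_{j+1}=\alpha_j\|r_j\|e_{j+1}$, and the numbers $1/\alpha_j$ are the pivots of the matrix. For $j\le m$, the two problems have the same $r_j,p_j,\alpha_j,\beta_j$, and $2\le1/\alpha_j\le3$. Scale $r_0$ so that $r=e_m$. In both problems, $\|p\|\le2$ and $e_{m+1}=r/\alpha_m-Ap$.

We first bound the two optima. The polynomial pairs attached to the vectors $e_j$ satisfy

$$y_{j+1}+y_{j-1}=(A_{jj}-\lambda)y_j,$$

with initial values at $j=m,m+1$ that are bounded on the spectrum. The multiplier is constant on each side of these two indices. On the spectrum, its modulus is at most $2$ for $A_0$ and at most $5/2$ for $A_1$. After $l$ steps, the solutions are therefore $O(l+1)$ and $O(2^l)$, respectively.

For $j<m$, the same bounds hold for the pair attached to $p_j/\|p_j\|$. This follows from $Ap_j=(r_j-r_{j+1})/\alpha_j$, together with $\lambda\ge1$ and $\|p_j\|\ge\|r_j\|\ge\|r_{j+1}\|$. Applying (4.7) with $s+1$ in place of $s$ gives

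$$\kappa_{s+1}^*(A_0)\le Cs^{3/2},\qquad \kappa_{s+1}^*(A_1)\le C2^s. \tag{4.9}$$

Now use one basis $\rho$ for both problems, obtaining $s$-step matrices $\mathcal Y^{(0)}$ and $\mathcal Y^{(1)}$. Define $\xi_0,\xi_1$ by $\mathcal Y^{(0)}\xi_0=\mathcal Y^{(1)}\xi_1=e_{m+s}$. Testing each matrix on these two vectors gives

$$\kappa(\mathcal Y^{(0)})\,\kappa(\mathcal Y^{(1)})\ge\|\mathcal Y^{(1)}\xi_0\|\,\|\mathcal Y^{(0)}\xi_1\|.$$

The vector $\mathcal Y^{(1)}\xi_0$ is the term $q_s$ of the sequence

$$q_0=e_m,\qquad q_1=e_{m+1},\qquad q_{j+1}=(3I-A_1)q_j-q_{j-1}.$$

Define $\psi$ by $\psi_{m+l}=(-2)^l$ for $l\le0$ and $\psi_{m+l}=(-1)^l(l+1)$ for $l>0$. Then $A_1\psi=\frac{11}2\psi$ except in the first and last rows, where $q_0,\dots,q_s$ vanish. It follows that $\psi^Tq_j=(-2)^j$. Since $\|\psi\|\le Cs^{3/2}$, we have $\|\mathcal Y^{(1)}\xi_0\|\ge c2^ss^{-3/2}$.

For $\mathcal Y^{(0)}\xi_1$, replace $3I-A_1$ by $\frac72I-A_0$ and take $\psi_{m+l}=l+1$ for all $l$. Now $A_0\psi=\psi$ in the interior rows, so $\psi^Tq_j=2^j$ and the same lower bound follows. Consequently,

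$$\kappa(\mathcal Y^{(0)})\,\kappa(\mathcal Y^{(1)})\ge c\,4^s/s^3. \tag{4.10}$$

A rule that sees only the past selects the same $\rho$ for both problems. Comparing (4.9) with (4.10) as $s\to\infty$ proves the following.

**Theorem 4.5.** *Suppose a rule chooses $\rho$ as a function of $s$, $\|r_0\|$ and the coefficients $\alpha_j,\beta_j$ with $j<m$. Suppose that, under (2.4), it guarantees*

$$\kappa(\mathcal Y_s(\rho))\le e^{o(s)}(\kappa_{s+1}^*)^\gamma$$

*uniformly over problems with spectrum in $[1,11/2]$. Then $\gamma\ge2$.*

### 4.6. Adaptive $s$-step CG with the reflected basis

To compute $\rho^\circ$, expand the $u_i,v_i$ with $i\le0$ in any auxiliary polynomial basis, and use the coefficient vectors as the columns of a matrix $F$. A polynomial with coefficient vector $\xi$ has $|w|_\circ^2=\xi^T(FF^T)^{-1}\xi$.

An RQ factorization gives $FF^T=RR^T$ with $R$ upper triangular, and the columns of $R$ are the coefficients of $\rho^\circ$. This takes $O(s^3)$ scalar operations. Generating $\mathcal Y_s$ takes the usual matrix-vector products and $O(ns^2)$ local operations, the same order as forming its Gram matrix.

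The reflected bases for different $s$ need not be nested, so we try a geometric sequence of sizes. These sizes sum to less than twice the largest.

> **Algorithm 4.1** (one block, given $\Gamma$ and $s_{\max}$).
>
> 1. For each power of two $s\le\min(s_{\max},m-1)$, compute $\rho^\circ$ from (2.3) and generate $\mathcal Y_s(\rho^\circ)$.
> 2. Compute all their Gram matrices in one reduction.
> 3. Select the largest of these sizes with $\kappa(\mathcal Y_s(\rho^\circ))\le\Gamma$, and run the inner iterations of [3] with that basis.
> 4. If no size qualifies, take one classical CG step.

By (2.2), $\chi_s$ is nondecreasing in $s$. Hence, if some $s\le s_{\max}$ satisfies (2.4) and $3\chi_s^2\le\Gamma$, the selected size exceeds $s/2$.

Theorem 4.2 also has a conditional form for inexact data. Let $p,r$ be arbitrary vectors and let $\alpha_j,\beta_j$, $j<m+s$, be arbitrary positive numbers. These numbers are the exact CG coefficients of an SPD tridiagonal problem, so they define $u_i$, $v_i$ and $\rho^\circ$.

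Let $X$ have the columns $u_i(A)p+v_i(A)r$. For each $\rho$ we have $\mathcal Z_s(\rho)=XB(\rho)$, where $B(\rho)$ is square and has the singular values of the corresponding matrix for the tridiagonal problem. The two condition numbers differ by a factor of at most $\kappa(X)$, so

$$\kappa(\mathcal Y_s(\rho^\circ))\le3\,\kappa(X)^3\chi_s^2.$$

Loss of orthogonality thus enters only through $2s+2$ vectors regenerated from $p$ and $r$. We do not bound $\kappa(X)$ for a floating point run.

## 5. Model problems

We now analyze two problems for which exact CG is explicit. Let $a_0,\dots,a_{n-1}\in[1,2]$, set $a_{-1}=0$ and $e_{-1}=e_n=0$, and define

$$Ae_j=a_j(e_j-e_{j+1})-a_{j-1}(e_{j-1}-e_j),\qquad r_0=e_0.$$

This discretizes one-dimensional diffusion with a prescribed flux at one end. For $j<n$, induction gives $r_j=e_j$, $p_j=e_0+\dots+e_j$ and $Ap_j=a_j(e_j-e_{j+1})$. CG takes $n$ iterations with constant residual norm, so we take $\Gamma$ constant.

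Call a block *admissible* if $s=1$ or $\kappa(\mathcal Y_s)\le\Gamma$. An admissible block with $s\ge2$ has $s\le m$ and $m+s\le n$, so (2.4) holds with $s-1$ in place of $s$.

With $\lambda$ in place of $A$, step $j$ multiplies $(r_j,p_j)^T$ by $S(\lambda/a_j)$, where

$$S(t)=\begin{pmatrix}1&-t\\1&1-t\end{pmatrix}.$$

A real $2\times2$ matrix $S$ of determinant one has $\|S^{-1}\|=\|S\|$. If also $|\operatorname{tr}S|\le2$, the Cayley–Hamilton theorem gives $\|S^l\|\le2(l+1)\|S\|$.

Both examples use the same upper estimate. Assume (2.4), and let $E$ be compact with $[0,2]\subset E\subset[0,\infty)$. Suppose the submatrix of $A$ on indices $m-s,\dots,m+s$ extends to a symmetric tridiagonal matrix with spectrum in $E$. Write $\|w\|_E=\max_E|w|$.

For $w\in\Pi_s$, only that submatrix enters $w(A)r$, so $\|w(A)r\|\le\|w\|_E$. Moreover,

$$w(A)p=w(0)p+a_m\tilde w(A)(e_m-e_{m+1}),\qquad \tilde w(\lambda)=\frac{w(\lambda)-w(0)}{\lambda},$$

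and the second term also involves only that submatrix. Markov's inequality on $[0,2]$, and the trivial bound for $\lambda\ge2$, give $\|\tilde w\|_E\le s^2\|w\|_E$. Hence $\|w\|_\mu\le Cn^2\|w\|_E$.

Let $M$ bound, for $\lambda\in E$, the norms of all products of at most $s+1$ consecutive matrices $S(\lambda/a_j)$ with $m-s-1\le j<m+s$. Then $\|u_i\|_E,\|v_i\|_E\le M$, and (4.7) gives

$$\chi_s\le Cn^{5/2}M. \tag{5.1}$$

### 5.1. A layered coefficient

Let $a_j$ alternate between 1 and 2. The submatrix has diagonal entries 3. Extend it so that its first and last off-diagonal entries are $-2$. The result is $3I$, plus a block diagonal matrix with eigenvalues $\pm2$, plus a matrix of norm at most one. We may therefore take $E=[0,2]\cup[4,6]$.

On $E$, the trace of $S(\lambda)S(\lambda/2)$ is $((\lambda-3)^2-5)/2\in[-2,2]$. Thus $M\le Cs$, and

$$\chi_s\le Cn^{7/2}. \tag{5.2}$$

For comparison, let the $\rho_j$ be the Chebyshev polynomials $T_j$ mapped to any interval containing 3. The interval between the extreme Ritz values is such an interval once $m\ge2$. Put

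$$l=\lfloor(s-1)/2\rfloor,\qquad w(\lambda)=T_l\big(((\lambda-3)^2-5)/4\big).$$

In an admissible block, $\|w(A)r\|\le\|w\|_E\le1$, while $|w(3)|\ge2^{l-1}$. Since $|\rho_j(3)|\le1$, the coefficient vector of $w$ has norm at least $2^{l-1}/\sqrt s$. The unit vector $r$ is a column of $\mathcal Y_s$, so

$$\kappa(\mathcal Y_s)\ge2^{l-1}/\sqrt s. \tag{5.3}$$

### 5.2. A graded coefficient

Let $a_j=1+j/n$ and assume (2.4). By positive definiteness and Gershgorin's theorem, we may take $E=[0,4a_{m+s}]$.

On $E$, each relevant factor is within $Cs/n$ of $S(\lambda/a_{m+s})$, whose $l$th power has norm at most $C(l+1)$. Expand a product of $L\le s+1$ factors about this matrix. The terms containing $q$ perturbations contribute at most

$$C^{q+1}\Big(\frac sn\Big)^q\sum_{l_0+\dots+l_q=L-q}\ \prod_i(l_i+1)=C^{q+1}\Big(\frac sn\Big)^q\binom{L+q+1}{2q+1}.$$

The binomial coefficient is at most $(2L+1)^{2q+1}/(2q)!$. Summing over $q$ and using (5.1) gives

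$$\chi_s\le Cn^{7/2}\exp(Cs^{3/2}/\sqrt n). \tag{5.4}$$

For a lower bound, fix $\lambda=4a_{m+s}$. For nonzero $\xi\in\mathbb R^2$, consider the functional on $W$ given by

$$\ell_\xi(y)=\xi_1U[y](\lambda)+\xi_2V[y](\lambda).$$

With respect to the norm $(|u|^2+|v|^2)^{1/2}$, its dual norm is a fixed multiple of $\|\xi\|$. By (4.1), the Euclidean ratio $\|\ell_\xi\|/\|\xi\|$ therefore varies by a factor of at most $\chi_s$ as $\xi$ varies.

Put $y_j=(-1)^j\ell_\xi(p_j)$ for $m-s-1\le j\le m+s$, and let $N=\max_j|y_j|$. Since $\|p_j\|\le\sqrt n$ and $r_j=p_j-p_{j-1}$,

$$N/\sqrt n\le\|\ell_\xi\|\le2\sqrt n\,N.$$

As $\xi$ varies, $(y_j)$ runs through the nonzero solutions of

$$y_{j+1}+y_{j-1}=2\cosh(\gamma_j)\,y_j,\qquad \sinh\frac{\gamma_j}2=\Big(\frac{m+s-j}{n+j}\Big)^{1/2}.$$

In either direction, ratios of consecutive terms evolve by $q\mapsto2\cosh\gamma_j-1/q$. This map is increasing in $q$ and $\gamma_j$, and it preserves $q\ge1$. Start from a ratio in $[1,\infty]$ and compare with the sequences $\cosh(l\gamma)$ and $\sinh((l+1)\gamma)$. Then $l$ steps multiply the solution by at least $e^{l\gamma}/2$ if all $\gamma_j\ge\gamma$, and by at most $(l+1)e^{l\gamma}$ if all $\gamma_j\le\gamma$.

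First take $y_m=y_{m-1}=1$, so that $\|\xi\|=\sqrt5$. Let $h=\lfloor s/2\rfloor$. The $\gamma_j$ decrease with $j$, and their formula gives $\gamma_{m-h-1}-\gamma_m\ge c\sqrt{s/n}$. Moving left through $h$ steps and then through $s-h$ steps yields

$$N\ge\tfrac14e^{s\gamma_m}\exp(cs^{3/2}/\sqrt n).$$

Next take the solution with $y_{m-s-1}=0$ and $y_m=1$, so that $\|\xi\|\ge1$. It is increasing, and moving right from $m$ gives $N\le(s+1)e^{s\gamma_m}$. Comparing the two functionals, we conclude that

$$\chi_s\ge cn^{-2}\exp(cs^{3/2}/\sqrt n). \tag{5.5}$$

### 5.3. Observations

Let $n$ be large and $n^8\le\Gamma\le e^{\sqrt n}$. By (5.3), admissible Chebyshev blocks for the layered problem have $s\le C\log\Gamma$. For the graded problem, (5.5) and $\chi_{s-1}\le\kappa_s^*$ show that every admissible block has $s\le Cn^{1/3}(\log\Gamma)^{2/3}$.

Conversely, (5.2) and (5.4) give $3\chi_s^2\le\Gamma$ for all $1\le s\le\min(m-1,\,n-1-m,\,\sigma)$. Here $\sigma=n$ in the layered case and $\sigma=\lfloor cn^{1/3}(\log\Gamma)^{2/3}\rfloor$ in the graded case. With $s_{\max}=n$, Algorithm 4.1 advances by at least half this minimum in each block, and always by at least one iteration. It therefore uses $O(\log n+n/\sigma)$ blocks.

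**Theorem 5.1.** *Assume exact arithmetic, $n$ sufficiently large, $n^8\le\Gamma\le e^{\sqrt n}$ and $s_{\max}=n$.*

1. *For the layered problem, Algorithm 4.1 uses $O(\log n)$ blocks. Chebyshev bases on intervals containing 3 require at least $cn/\log\Gamma$ admissible blocks.*
2. *For the graded problem, any choice of polynomial bases and block sizes requires at least $c(n/\log\Gamma)^{2/3}$ admissible blocks. Algorithm 4.1 uses at most $C(n/\log\Gamma)^{2/3}$.*

In the first problem, the restriction on block size comes from the choice of polynomials. The reflected basis removes it without being told that the spectrum has a gap. In the second, the restriction comes from the two Krylov spaces themselves, and no polynomials remove it. These counts are asymptotic, and we have not optimized the power $n^8$.

## 6. Conclusions and future work

In exact arithmetic, the CG coefficients already computed determine an $s$-step basis whose condition number is at most three times the square of the best attainable for $s+1$ steps. No rule based on that information achieves a smaller exponent. The optimum is determined within a factor $O(\sqrt s)$ by (4.7), and it can be large because of accelerating convergence or slowly varying coefficients.

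The main remaining task is a floating point study. We have not run numerical experiments or analyzed the rounding errors in computing the recurrence coefficients and basis vectors. It would also be useful to find a nested basis with the same guarantee, which would remove the trial sizes from Algorithm 4.1, and to decide whether the factor $s+2$ is needed for three-term recurrences.
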